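\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Span}{span}
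\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Generalized power cones: sharp error bounds on unbounded sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known error bounds for generalized power cones hold on bounded sets, with a constant whose dependence on the set is not determined. We study the worst distance to the feasible set as a joint function of the residual and the radius, without constraint qualifications. For one generalized power cone and any linear inequalities, we find this function in closed form, up to constant factors, for every feasible instance. For arbitrary products of such cones, we give a finite formula for the worst distance to the span of the feasible set and deduce two-sided error bounds. The two sides agree under the partial polyhedral Slater condition and whenever the minimal face is polyhedral. In general each side is attained, and it is NP-hard to decide which. We also characterize the instances that have a global H\"olderian error bound and determine their best global exponent.
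\end{abstract}

\section{Introduction}
Let $\cK$ be a closed convex cone and $\cA=\cL+\ba$ an affine subspace of a Euclidean space $\cE$. Our subject is the problem
\begin{equation}\label{feas}\tag{Feas}
\text{find}\quad \bx\in\cS:=(\cL+\ba)\cap\cK .
\end{equation}
We assume that it is feasible and choose $\ba$ in the relative interior of $\cS$. The residual of a point is $\res(\bx):=\max\{\dist(\bx,\cA),\dist(\bx,\cK)\}$. For $R\ge1$ and $0<\epsilon\le R$, put
\[
\cX(\epsilon,R):=\{\bx \mid \res(\bx)\le\epsilon,\ \|\bx-\ba\|\le R\},\qquad
\omega(\epsilon,R):=\max_{\bx\in\cX(\epsilon,R)}\dist(\bx,\cS).
\]
An error bound in terms of the residual and the size of a point is an upper estimate for $\omega$, so $\omega$ itself is the best such bound for the given instance. For polyhedral $\cK$, Hoffman's theorem \cite{Hof} bounds $\omega$ by a multiple of $\epsilon$. For other cones, both arguments matter.

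The cones treated here are built from the generalized power cones
\[
\cP^{\bm\alpha}_{m,n}=\Big\{(\bar\bx,\tilde\bx)\in\R^m\times\R^n_+ \ \Big|\ \|\bar\bx\|\le\prod_{i=1}^n\tilde x_i^{\alpha_i}\Big\},
\qquad m\ge1,\quad n\ge2,\quad \alpha_i>0,\quad \sum_{i=1}^n\alpha_i=1 .
\]
Throughout,
\begin{equation}\label{eq:K}
\cK=\cK_1\times\dots\times\cK_r\times\R^\ell_+ ,\qquad r,\ell\ge0,
\end{equation}
where each $\cK_b$ is a generalized power cone with its own parameters. Up to linear isomorphism, this includes all products of second-order cones.

The closest earlier result is due to Lin, Lindstrom, Louren\c{c}o and Pong \cite[Theorem~3.10]{LLLP}. For $\cK=\cP^{\bm\alpha}_{m,n}$ and fixed $R$, they bound $\omega$ by a multiple of $\epsilon$, $\epsilon^{1/2}$ or $\epsilon^{\beta}$, where $\beta=\sum_{i:\tilde z_i>0}\alpha_i$ for an exposing vector $\bz$. Their optimality statement is certified by curves in the hyperplane $\{\bz\}^\perp$. It therefore concerns the worst instance with that exposing vector, and a given instance can have a much better exponent (Remark~\ref{rem:compare}). For products, upper bounds follow by composing facial residual functions \cite{Lou,LLP1,LLP2}. This method extends the results of Sturm \cite{Stu} and of Luo and Sturm \cite{LS}, and it has recently been adapted to local bounds for convex inequalities \cite{YLP}.

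Less is known about the dependence on $R$. Global bounds are available under strengthened Slater conditions \cite{DH,Zha} and for convex quadratic inequalities \cite{WP}. Without Slater's condition, Nishijima, Li and Louren\c{c}o \cite{NLL} recently obtained explicit radius-dependent upper bounds for semidefinite problems, and examined their tightness along particular families of growing dimension. We seek estimates from both sides that hold for each instance, uniformly in $\epsilon$ and $R$.

Our estimates are expressed through a function $\Delta(\epsilon,R)$ whose logarithm is the least value of finitely many linear programs. We write $\asymp$ for equality up to factors independent of $\epsilon$ and $R$, and we leave aside the trivial case $\cL=\cE$. The contributions are the following.
\begin{enumerate}
\item For every instance of \eqref{feas} over \eqref{eq:K}, we prove in Theorem~\ref{thm:main} that $\omega\asymp\epsilon^\theta R^{1-\theta}$ when $\epsilon\ge1$, and that
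\[
\Delta+\epsilon R^{1-\theta}\ \lesssim\ \omega\ \lesssim\ \Delta\Big(\frac{R}{1+\Delta}\Big)^{1-\theta_\cF}\qquad\text{when }\epsilon\le1 .
\]
The exponents $\theta$ and $\theta_\cF$ come from the same formula as $\Delta$. The two sides agree in the cases named in the abstract.
\item They always agree when $r=1$, which includes the setting of \cite{LLLP}. Theorem~\ref{thm:single} then gives $\omega$ in closed form.
\item For all products, Theorem~\ref{thm:global} gives a necessary and sufficient condition for a global H\"olderian error bound, together with the best exponent.
\item We do not obtain one formula for $\omega$ covering all products. Theorem~\ref{thm:hard} shows that both sides above are attained by instances with the same exponents and the same order of $\Delta$, and that telling these instances apart is NP-hard.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and lists the results we quote. The error bounds are proved in Section~\ref{sec:eb}, and Section~\ref{sec:app} contains their applications.

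\section{Notation and preliminaries}\label{sec:prelim}
The projection onto a closed convex set $\cZ$ is $P_\cZ$. For any set $\cZ$, we write $\cZ^\perp$ for the orthogonal complement of its span; thus $\cA^\perp=\cL^\perp\cap\{\ba\}^\perp$. The relation $f\lesssim g$ means that $f\le Cg$ with $C$ depending only on $\cK$, $\cL$ and $\ba$. We regard each $\cK_b$, and its dual $\cK_b^*$ taken within its own block of coordinates, as subsets of $\cE$. A face of a pointed cone is \emph{nontrivial} if it is neither $\{\bm0\}$ nor the whole cone. A \emph{H\"olderian error bound with exponent} $\gamma\in(0,1]$ holds if $\dist(\cdot,\cS)$ is at most a multiple of $\res(\cdot)^\gamma$ on each bounded set.

Let $\cF$ be the smallest face of $\cK$ containing $\cS$, and let $\cS_\infty:=\cL\cap\cK$ be the recession cone of $\cS$. Elementary convexity gives
\[
\ba\in\ri\cF,\qquad \cS+\cS_\infty=\cS,\qquad \cS_\infty=\cL\cap\cF,\qquad \aff\cS=\cA\cap\Span\cS .
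\]
The \emph{recession problem} is \eqref{feas} with $\cL$ in place of $\cA$. The \emph{reduced recession problem} has cone $\cF$ and subspace $\cL\cap\Span\cF$, and is posed in $\Span\cF$. Both have solution set $\cS_\infty$.

We use two classical error bounds. By Hoffman's theorem \cite{Hof}, the distance to the solution set of a solvable system of linear inequalities is at most a constant times the largest violation, and the constant does not depend on the right-hand side. By \cite[Corollary~3]{BBL}, a H\"olderian error bound with exponent $1$ holds under the \emph{partial polyhedral Slater (PPS) condition}. For \eqref{eq:K}, this condition asks for a point of $\cS$ whose $b$th block is interior to $\cK_b$ for all $b\le r$.

We also need the faces of $\cP=\cP^{\bm\alpha}_{m,n}$. Let $\bm e_i$ be the unit vector of the coordinate $\tilde x_i$.

\begin{proposition}[{\cite[(3.1) and Propositions~3.3, 3.4]{LLLP}}]\label{prop:faces}
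The dual cone $\cP^*$ is the image of $\cP$ under the scaling $\tilde x_i\mapsto\alpha_i\tilde x_i$. The nontrivial faces of $\cP$, and hence those of $\cP^*$, are the rays through boundary points with nonzero first component $\bar\bx$ and the cones generated by nonempty proper subsets of $\{\bm e_1,\dots,\bm e_n\}$. Every face of $\cP$ is the image of $\cP$ under an idempotent linear map.
\end{proposition}

Faces of a product are products of faces. Hence $\cF$ is isometric to a cone of the form \eqref{eq:K}, and $\cF=\Pi\cK$ for an idempotent linear map $\Pi$. Since $\Pi$ fixes $\Span\cF$,
\begin{equation}\label{eq:amenable}
\dist(\bx,\cF)\lesssim\dist(\bx,\cK)\qquad(\bx\in\Span\cF).
\end{equation}

\section{Error bounds for products of generalized power cones}\label{sec:eb}
Most of this section is spent on determining the auxiliary function
\[
\phi(\epsilon,R):=\epsilon+\max_{\bx\in\cX(\epsilon,R)}\dist(\bx,\Span\cS).
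\]
We pass from $\phi$ to $\omega$ in Section~\ref{sec:deduce}.

\subsection{Charts adapted to the facial structure}
\begin{definition}[Chart]
A \emph{chart} of $\cP=\cP^{\bm\alpha}_{m,n}$ consists of a subspace $\cU\subseteq\R^{m+n}$, a finite set $\cY\subseteq\cP^*\setminus\{\bm0\}$, and positive weights $(\beta_{\by})_{\by\in\cY}$ with sum $1$, such that the following hold for some $c_0>0$.
\begin{enumerate}[label=(C\arabic*)]
\item If $\bx\in\cP$, then $c_0\|P_\cU\bx\|\le\prod_{\by\in\cY}\ip{\by}{\bx}^{\beta_{\by}}$.
\item If $\ip{\by}{\bx}\ge0$ for all $\by\in\cY$ and $\|P_\cU\bx\|\le c_0\prod_{\by\in\cY}\ip{\by}{\bx}^{\beta_{\by}}$, then $\bx\in\cP$.
\end{enumerate}
The \emph{standard chart} has $\cU=\R^m\times\{\bm0\}$, $\cY=\{\bm e_1,\dots,\bm e_n\}$ and weights $\bm\alpha$.
\end{definition}

\begin{lemma}\label{lem:chart}
One can assign a chart to each nontrivial face of $\cP^*$ so that the face contains an element of $\cY$, and so that nested nontrivial faces have the same chart.
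\end{lemma}
\begin{proof}
Give the standard chart to the faces generated by unit vectors $\bm e_i$. Any other nontrivial face is a ray $\R_+\bz$ with $\|\bar\bz\|=\prod_i(\tilde z_i/\alpha_i)^{\alpha_i}=1$, and it is not nested with a different nontrivial face. For this ray, take $\cY=\{\bz,(-\bar\bz,\tilde\bz)\}$ with both weights $1/2$. Define the following linear functions of $\bx$:
\[
h_i=\tilde z_i\tilde x_i/\alpha_i,\qquad \zeta=\sum_i\alpha_ih_i,\qquad v_i=h_i-\zeta,\qquad \xi=\ip{\bar\bz}{\bar\bx},\qquad \bw=\bar\bx-\xi\bar\bz .
\]
The inner products of $\bx$ with the elements of $\cY$ are $\zeta\pm\xi$. Let $\cU$ be the orthogonal complement of the kernel of $\bx\mapsto(\bw,\bm v)$, so that $\|P_\cU\bx\|^2$ is comparable to $\|\bw\|^2+\|\bm v\|^2$. We have $\bx\in\cP$ exactly when $\bm h\ge\bm0$ and
\begin{equation}\label{eq:member}
\|\bw\|^2+\Big(\zeta^2-\prod_ih_i^{2\alpha_i}\Big)\le(\zeta+\xi)(\zeta-\xi).
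\end{equation}
For $\bm h\ge\bm0$, the term in large parentheses lies between two positive multiples of $\|\bm v\|^2$; this is a global form of \cite[Lemma~3.1]{LLLP}. Indeed, by homogeneity it suffices to consider the compact simplex $\zeta=1$. There the term is positive for $\bm v\neq\bm0$ by the AM--GM inequality, and it equals $\sum_i\alpha_iv_i^2+O(\|\bm v\|^3)$ because $\sum_i\alpha_iv_i=0$.

Property (C1) now follows from \eqref{eq:member}. If the hypothesis of (C2) holds with $c_0$ small, then $\|\bm v\|\le\zeta$, so $\bm h\ge\bm0$, and the same comparison yields \eqref{eq:member}.
\end{proof}

We fix such an assignment for each $\cK_b$.

\subsection{Schedules and the function $\Delta$}
Call a subspace $\cW\subseteq\cE$ \emph{saturated} if $\bz,\bz'\in\cK^*$ and $\bz+\bz'\in\cW$ imply $\bz,\bz'\in\cW$. In that case $\cW\cap\cK_b^*$ is a face of $\cK_b^*$ for each $b$. For example, $\cZ^\perp$ is saturated whenever $\cZ\subseteq\cK$. Every subspace $\cV$ lies in a smallest saturated subspace $\sat\cV$. It is reached in at most $\dim\cE$ steps, each of which adds the span of the face of $\cK^*$ generated by $\cV\cap\cK^*$ to the current $\cV$.

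\begin{lemma}\label{lem:sat}
For each subspace $\cV$ there is a constant $C$ with $\|P_{\sat\cV}\bx\|\le C\|P_\cV\bx\|$ for all $\bx\in\cK$.
\end{lemma}
\begin{proof}
Consider the vectors $\bz$ for which $|\ip{\bz}{\cdot}|$ is bounded on $\cK$ by a multiple of $\|P_\cV(\cdot)\|$. They form a subspace containing $\cV$. It is saturated, since $0\le\ip{\bz}{\bx}\le\ip{\bz+\bz'}{\bx}$ for $\bz,\bz'\in\cK^*$ and $\bx\in\cK$. Hence it contains an orthonormal basis of $\sat\cV$.
\end{proof}

The next definition refines facial reduction \cite{BW}. It records the order in which linear functionals come under control as one moves from the scale $\epsilon$ to the scale $R$. The symbol $*$ marks the scale $1$, above which $\cA$ and $\cL$ look alike.

\begin{definition}[Schedule]
A \emph{schedule} is a list $\pi=(\pi_1,\dots,\pi_s)$ of distinct elements of $\{*,1,\dots,r\}$ that contains $*$ and for which the following construction can be completed. Start from $\cW_0=\sat(\cA^\perp)$.
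\begin{enumerate}[label=(\roman*)]
\item If $\pi_k=*$, set $\cW_k=\sat(\cW_{k-1}+\cL^\perp)$.
\item If $\pi_k=b\neq *$, then $\cW_{k-1}\cap\cK_b^*$ must be a nontrivial face of $\cK_b^*$. Set $\cW_k=\sat(\cW_{k-1}+\cU)$, where $\cU$ belongs to the chart of that face.
\end{enumerate}
Finally, set $\cW_{s+1}=\cE$.
\end{definition}

There are finitely many schedules, and $(*)$ is one of them. Fix a schedule. For a set or vector $\cZ$, let $\iota(\cZ)$ be the first $j\ge0$ such that $\cW_j$ contains $\cZ$. For each $b\le r$, let $j_b$ be the first $j$ with $\cW_j\cap\cK_b^*\ne\{\bm0\}$. Let $(\cU_b,\cY_b,\beta)$ be the chart of $\cW_{j_b}\cap\cK_b^*$, or the standard chart if this face is all of $\cK_b^*$. If $\pi_k=b$, then by Lemma~\ref{lem:chart} this is the chart used at step $k$, and
\begin{equation}\label{eq:leak}
\iota(\by)=j_b<k\quad\text{for some }\by\in\cY_b .
\end{equation}
For a positive vector $\lambda=(\lambda_0,\dots,\lambda_{s+1})$, write
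\[
\lambda(\cZ):=\lambda_{\iota(\cZ)},\qquad g_b(\lambda):=\prod_{\by\in\cY_b}\lambda(\by)^{\beta_{\by}},\qquad g_*(\lambda):=1 .
\]
Let $0<\epsilon\le1\le R$. We call $\lambda$ a \emph{level vector} if $\epsilon=\lambda_0\le\lambda_1\le\dots\le\lambda_{s+1}=R$, and we define
\begin{equation}\label{eq:Delta}
\Delta(\epsilon,R):=\min_{\pi}\ \min\big\{\lambda(\cS^\perp)\ \big|\ \lambda\text{ is a level vector},\ \lambda_k\ge g_{\pi_k}(\lambda)\text{ for }1\le k\le s\big\}.
\end{equation}
The inner problem is a linear program in the variables $\log\lambda_k$. It is feasible, as one may take $\lambda_1=\dots=\lambda_s=R$.

The use of orderings is borrowed from Gimbert and Horn \cite{GH}, who solve simple stochastic games by enumerating permutations of the random vertices. A connection between such games and orders of magnitude in semidefinite systems was developed in \cite{AGS}. We use no theorem from these papers.

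Our first lemma on \eqref{eq:Delta} says that constant factors in the constraints do not matter.

\begin{lemma}[Comparison]\label{lem:compare}
Fix a schedule and constants $0<\kappa\le1\le C$. Let $\lambda$ be a level vector and $\mu$ a positive vector with $\mu_0\le C\epsilon$ and $\mu_{s+1}\le CR$. Suppose that
\[
\lambda_k\ge\kappa\, g_{\pi_k}(\lambda),\qquad \mu_k\le C\max\{\mu_{k-1},g_{\pi_k}(\mu)\}\qquad(1\le k\le s).
\]
Then $\mu\le C'\lambda$ componentwise, where $C'$ depends only on the schedule, $\kappa$ and $C$.
\end{lemma}
\begin{proof}
Put $h_k=\log(\mu_k/\lambda_k)$, $H=\max\{0,h_0,\dots,h_{s+1}\}$ and $c=\log(C/\kappa)$. Let $\delta\in(0,1)$ be a lower bound for all chart weights. We have $h_0,h_{s+1}\le c$. For $1\le k\le s$, at least one of
\[
h_k\le c+h_{k-1},\qquad h_k\le c,\qquad h_k\le c+\sum_{\by\in\cY_b}\beta_{\by}h_{\iota(\by)}\quad(b=\pi_k\ne *)
\]
holds. By \eqref{eq:leak}, the last sum is at most $\delta h_{j_b}+(1-\delta)H$ with $j_b<k$. Induction therefore gives $h_k\le(k+1)c+(1-\delta^k)H$ for $0\le k\le s$. Thus $H\le(s+1)c+(1-\delta^s)H$, that is, $H\le(s+1)c\,\delta^{-s}$.
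\end{proof}

The second lemma provides a schedule in which no block is treated too late.

\begin{lemma}[Existence of a balanced schedule]\label{lem:balanced}
Let $0<\epsilon\le1\le R$ and $0<\kappa\le1$. There are a schedule $\pi$ and a level vector $\lambda$ such that
\begin{equation}\label{eq:super}
\lambda_k=1\ \text{ if }\pi_k=*,\qquad \lambda_k\ge\kappa\, g_{\pi_k}(\lambda)\ \text{ otherwise},
\end{equation}
and such that every $b\le r$, whether or not it occurs in $\pi$, satisfies
\begin{equation}\label{eq:sub}
\lambda(\cU_b)\le t_b:=\max\{\lambda_{j_b},\ \kappa\, g_b(\lambda)\}.
\end{equation}
\end{lemma}
\begin{proof}
Given $(\pi,\lambda)$ and $t\in[\epsilon,R]$, let $\cW(t)=\cW_j$, where $j$ is the largest index with $\lambda_j\le t$. Then $\lambda(\cZ)=\min\{t\mid\cZ\subseteq\cW(t)\}$. Among the pairs satisfying \eqref{eq:super}, choose one that maximizes
\[
\int_\epsilon^R\dim\cW(t)\,dt=\sum_{j=0}^s(\lambda_{j+1}-\lambda_j)\dim\cW_j .
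\]
A maximizer exists because these pairs form a finite union of compact sets, which contains $\pi=(*)$, $\lambda=(\epsilon,1,R)$.

Suppose that \eqref{eq:sub} fails for $b$, and let $j$ be the largest index with $\lambda_j\le t_b$. Then $j_b\le j<\iota(\cU_b)$. Hence $b$ is not among $\pi_1,\dots,\pi_j$, and $\cW_j\cap\cK_b^*$ is a nontrivial face with chart $(\cU_b,\cY_b,\beta)$.

Build a new pair $(\pi',\lambda')$ as follows. Keep $\pi_1,\dots,\pi_j$ with their levels, and append $b$ with level $t_b$. Then go through $\pi_{j+1},\dots,\pi_s$ in order. Discard $\pi_k$ if it equals $b$, or if it is a block $b'$ such that the subspace constructed so far contains $\cK_{b'}^*$. Otherwise append it with level $\lambda_k$.

We check by induction that these steps are allowed and that, once $\pi_k$ has been processed, the current subspace contains $\cW_k$. If a block $b'$ is retained, the current subspace meets $\cK_{b'}^*$ in a proper face containing the nontrivial face $\cW_{k-1}\cap\cK_{b'}^*$. So the step is allowed, and it uses the same chart as before by Lemma~\ref{lem:chart}. The step $*$ is always allowed and again adds $\cL^\perp$. If $\pi_k$ is discarded, the current subspace is saturated and already contains $\cW_{k-1}+\cU_{\pi_k}$. This completes the induction.

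Thus $\pi'$ is a schedule, $\lambda'$ is a level vector, and $\cW'(t)\supseteq\cW(t)$ for all $t$. In particular $\lambda'(\by)\le\lambda(\by)$ for every vector $\by$. The blocks occurring in $\pi'$ have kept their charts, so the new pair satisfies \eqref{eq:super}. However, for $t_b\le t<\lambda(\cU_b)$, the subspace $\cU_b$ lies in $\cW'(t)$ and not in $\cW(t)$. This contradicts maximality.
\end{proof}

\subsection{The distance to the span of the feasible set}
\begin{theorem}\label{thm:span}
For every feasible instance of \eqref{feas} over \eqref{eq:K},
\[
\phi(\epsilon,R)\asymp\Delta(\epsilon,R)\qquad(0<\epsilon\le1\le R).
\]
\end{theorem}
\begin{proof}
There are finitely many schedules, so all constants below may be taken independent of the schedule.

\emph{Upper bound.} Let $(\pi,\lambda)$ attain \eqref{eq:Delta}, let $\bx\in\cX(\epsilon,R)$, and put $\bx'=P_\cK\bx$. Then $\dist(\bx',\cA)\le2\epsilon$, and
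\[
\|P_{\cA^\perp}\bx'\|\lesssim\epsilon,\qquad \|P_{\cL^\perp}\bx'\|\lesssim1,\qquad\|\bx'\|\lesssim R .
\]
Set $\mu_k=\epsilon+\|P_{\cW_k}\bx'\|$. Since $\ip{\by}{\bx'}\le\|\by\|\,\mu(\by)$, property (C1) gives $\|P_{\cU_b}\bx'\|\lesssim g_b(\mu)$. For fixed subspaces, $\|P_{\cV+\cV'}(\cdot)\|$ is at most a multiple of $\|P_\cV(\cdot)\|+\|P_{\cV'}(\cdot)\|$. Together with Lemma~\ref{lem:sat}, this shows that $\mu$ meets the hypotheses of Lemma~\ref{lem:compare}. Hence
\[
\dist(\bx,\Span\cS)\le\mu(\cS^\perp)\lesssim\lambda(\cS^\perp)=\Delta .
\]
As $\epsilon\le\Delta$, we obtain $\phi\lesssim\Delta$.

\emph{Lower bound.} If $\cS^\perp=\{\bm0\}$, then $\Delta=\epsilon=\phi$. Assume that $\cS^\perp\ne\{\bm0\}$. We construct a suitable point in four steps.

\emph{Step 1: directions.} Fix a schedule and put $\cW_{-1}=\{\bm0\}$. Let $\cY$ be the union of the sets $\cY_b$ and the unit vectors of the factor $\R^\ell_+$. We claim that for $0\le j\le s+1$ there is $\bm f_j\in\cW_{j-1}^\perp$ such that
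\begin{enumerate}[label=(\alph*)]
\item $\ip{\by}{\bm f_j}>0$ whenever $\by\in\cY$ and $j\le\iota(\by)$;
\item the $b$th block of $\bm f_j$ is interior to $\cK_b$ whenever $j\le j_b$;
\item $P_{\cS^\perp}\bm f_j\ne\bm0$ if $j\le\iota(\cS^\perp)$.
\end{enumerate}
Let $\mathcal D$ be the sum of the rays $\R_+\by$ with $\by$ as in (a) and the cones $\cK_b^*$ with $b$ as in (b). It is closed and pointed, being a finite sum of closed convex subcones of the pointed cone $\cK^*$. Each summand meets $\cW_{j-1}$ only at $\bm0$. Since $\cW_{j-1}$ is saturated, the same is true of $\mathcal D$. By strict separation, some vector of $\cW_{j-1}^\perp$ has positive inner product with every nonzero element of $\mathcal D$. Thus (a) and (b) hold on a nonempty open subset of $\cW_{j-1}^\perp$. If $j\le\iota(\cS^\perp)$, then $\cW_{j-1}^\perp\not\subseteq\Span\cS$, so (c) excludes only a proper subspace. This proves the claim.

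Choose $\rho>0$ so that (a)--(c) hold throughout the closed ball $\mathcal B_j\subseteq\cE$ of radius $\rho$ about $\bm f_j$, for each $j$. Put $M=2+\max_j\|\bm f_j\|/\rho$. Summing a geometric series shows that, for every level vector $\lambda$ and every nonempty index set $I$,
\begin{equation}\label{eq:dominate}
\sum_{j\in I}M^j\lambda_j\bm f_j\in M^i\lambda_i\,\mathcal B_i,\qquad\text{where } i=\max I .
\end{equation}

\emph{Step 2: a point with prescribed levels.} For a level vector $\lambda$, let $J=\{0\}\cup\{j\ge1\mid\lambda_j>\lambda_{j-1}\}$ and
\[
\bx=\sum_{j\in J}M^j\lambda_j\bm f_j .
\]
Let $\bx_{[h]}$ be the part of this sum with $j\le h$. Then $\bx-\bx_{[h]}\perp\cW_h$, and the largest $i\in J$ with $i\le h$ has $\lambda_i=\lambda_h$. By \eqref{eq:dominate} and compactness of the balls, there are $c_1,C_1>0$, independent of $\lambda$, $\epsilon$ and $R$, such that
\begin{equation}\label{eq:levels}
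\ip{\by}{\bx}\ge c_1\lambda(\by)\quad(\by\in\cY),\qquad \|P_{\cS^\perp}\bx\|\ge c_1\lambda(\cS^\perp),\qquad \|P_{\cW_h}\bx\|\le C_1\lambda_h\quad(0\le h\le s+1).
\end{equation}

\emph{Step 3: membership in $\cK$.} Take $c_0,c_1,C_1$ valid for all schedules, and put $\kappa=\min\{1,c_0c_1/C_1\}$. Now let $(\pi,\lambda)$ be given by Lemma~\ref{lem:balanced}, and let $\bx$ be the corresponding point from Step~2. Its last $\ell$ coordinates are positive by \eqref{eq:levels}. For a block $b$, inequality \eqref{eq:sub} leaves two cases.

If $\lambda(\cU_b)\le\kappa g_b(\lambda)$, then \eqref{eq:levels} gives
\[
\|P_{\cU_b}\bx\|\le C_1\kappa\, g_b(\lambda)\le c_0\prod_{\by\in\cY_b}\ip{\by}{\bx}^{\beta_{\by}},
\]
and the $b$th block of $\bx$ lies in $\cK_b$ by (C2).

Otherwise $\lambda(\cU_b)\le\lambda_{j_b}$. The $b$th block of $\bx_{[j_b]}$ lies in $\cK_b$ by (b) and \eqref{eq:dominate}. Let $\bx''=\bx-\bx_{[j_b]}$. Every $j\in J$ with $j>j_b$ has $\lambda_j>\lambda(\cU_b)$, hence $j>\iota(\cU_b)$. Therefore $P_{\cU_b}\bx''=\bm0$. For $\by\in\cY_b$, only the indices $j\in J$ with $j_b<j\le\iota(\by)$ contribute to $\ip{\by}{\bx''}$, so this number is nonnegative by (a) and \eqref{eq:dominate}. By (C2), the $b$th block of $\bx''$ also lies in $\cK_b$. We conclude that $\bx\in\cK$.

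\emph{Step 4: the affine constraint.} The entry $*$ has level $1$, so \eqref{eq:levels} bounds $\|P_{\cA^\perp}\bx\|$, $\|P_{\cL^\perp}\bx\|$ and $\|\bx\|$ by $C_1\epsilon$, $C_1$ and $C_1R$, respectively. Hence $\bx-P_{\cA^\perp}\bx\in t\ba+\cL$ for some $t$ with $|t|\lesssim1$, where we take $t=0$ if $\ba\in\cL$. For a large enough constant $N$, the point
\[
\hat\bx=(1-t/N)\ba+\bx/N
\]
lies in $\cK\cap\cX(\epsilon,R)$, and $\dist(\hat\bx,\Span\cS)\ge c_1\lambda(\cS^\perp)/N$. Thus $\phi\gtrsim\lambda(\cS^\perp)$.

Finally, among the feasible vectors of the inner problem in \eqref{eq:Delta} for this schedule, let $\mu$ have the least sum of entries. Then $\mu_k=\max\{\mu_{k-1},g_{\pi_k}(\mu)\}$ for $1\le k\le s$, since otherwise $\mu_k$ could be lowered. Lemma~\ref{lem:compare} and \eqref{eq:super} give $\Delta\le\mu(\cS^\perp)\lesssim\lambda(\cS^\perp)\lesssim\phi$.
\end{proof}

\subsection{From the span to the feasible set}\label{sec:deduce}
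Raising level vectors to a power $t>0$ shows that
\begin{equation}\label{eq:homog}
\Delta(\epsilon^t,R^t)=\Delta(\epsilon,R)^t .
\end{equation}
Hence $\Delta(\epsilon,1)=\epsilon^\gamma$ for some $\gamma\in[0,1]$, which does not depend on the choice of $\ba$. By compactness $\phi(\epsilon,1)\to0$ as $\epsilon\downarrow0$, so $\gamma>0$. We call $\gamma$ \emph{the exponent of the instance}. Since $\res$ is convex, the contraction $\bx\mapsto\ba+(\bx-\ba)/R$ gives
\begin{equation}\label{eq:contract}
\phi(\epsilon,R)\le R\,\phi(\epsilon/R,1)\lesssim\epsilon^\gamma R^{1-\gamma}\qquad(R\ge1,\ 0<\epsilon\le R).
\end{equation}
If $\cL\ne\cE$, moving from $\ba$ orthogonally to $\cL$ shows that $\omega\ge\epsilon$. As $\omega\ge\phi-\epsilon$ always holds, we get
\begin{equation}\label{eq:trivial}
\omega\ge\max\{\epsilon,\phi/2\}\qquad\text{if }\cL\neq\cE .
\end{equation}

The next lemma combines Robinson's device of mixing with a Slater point \cite{Rob} with a shift along the recession cone.

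\begin{lemma}\label{lem:transfer}
Let $R\ge1$, $0<\epsilon\le R$ and $\phi=\phi(\epsilon,R)$. For each $\bx\in\cX(\epsilon,R)$ there is $\by\in\cS$ with
\[
\|\by-\ba\|\le\frac{R}{1+\phi}\qquad\text{and}\qquad\dist(\bx,\cS)\lesssim\phi\cdot\big(1+\dist(\by-\ba,\cS_\infty)\big).
\]
\end{lemma}
\begin{proof}
Let $\bx'$ be the projection of $\bx$ onto $\aff\cS=\cA\cap\Span\cS$. Then $\|\bx-\bx'\|\lesssim\phi$ and $\|\bx'-\ba\|\le R$. By \eqref{eq:amenable}, $\dist(\bx',\cF)\lesssim\phi$. Since $\ba\in\ri\cF$, we have $\bx'+t\ba\in\cF$ for $t=C\phi$ with a suitable constant $C\ge1$. Put $\by=(\bx'+t\ba)/(1+t)\in\cS$. Then $\by-\ba=(\bx'-\ba)/(1+t)$ and $\bx'=\by+t(\by-\ba)$. As $\by+\cS_\infty\subseteq\cS$, it follows that $\dist(\bx',\cS)\le t\dist(\by-\ba,\cS_\infty)$.
\end{proof}

\begin{corollary}\label{cor:local}
The number $\gamma$ is the largest exponent of a H\"olderian error bound for \eqref{feas}. If $\cA=\cL$, then
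\[
\dist(\bw,\cS)\lesssim\res(\bw)^\gamma\|\bw\|^{1-\gamma}\qquad(\bw\in\cE).
\]
If $\cA=\cL\ne\cE$ and $0<\epsilon\le R$, then some $\bw$ with $\res(\bw)\le\epsilon$ and $\|\bw\|\le R$ has $\dist(\bw,\cS)\gtrsim\epsilon^\gamma R^{1-\gamma}$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:transfer} gives $\phi-\epsilon\le\omega\lesssim R\phi$. The first assertion follows from this, Theorem~\ref{thm:span} and \eqref{eq:contract}. The second follows by scaling the error bound on the unit sphere. For the third, choose $\ba$ with $\|\ba\|\le1$. By \eqref{eq:trivial}, some $\bx\in\cX(\epsilon/R,1)$ has $\dist(\bx,\cS)\gtrsim(\epsilon/R)^\gamma$. Take $\bw=R\bx/2$.
\end{proof}

Let $\theta$ be the exponent of the recession problem, and $\theta_\cF$ that of the reduced recession problem. The two problems have the same solutions, and on $\Span\cF$ the second has the larger residual. Thus $\theta\le\theta_\cF$ by Corollary~\ref{cor:local}. We can now state the main result.

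\begin{theorem}[Error bounds for all residuals and radii]\label{thm:main}
Let \eqref{feas} be feasible, with $\cK$ as in \eqref{eq:K} and $\cL\ne\cE$.
\begin{enumerate}[label=(\roman*)]
\item For $1\le\epsilon\le R$, we have $\omega(\epsilon,R)\asymp\epsilon^\theta R^{1-\theta}$.
\item For $0<\epsilon\le1\le R$ and $\Delta=\Delta(\epsilon,R)$, we have
\begin{equation}\label{eq:main}
\Delta+\epsilon R^{1-\theta}\ \lesssim\ \omega(\epsilon,R)\ \lesssim\ \Delta\Big(\frac{R}{1+\Delta}\Big)^{1-\theta_\cF}.
\end{equation}
\item In the range of (ii), $\omega\asymp\epsilon R^{1-\theta}$ if $\gamma=1$, and $\omega\asymp\Delta$ if $\theta_\cF=1$. The first case occurs under the PPS condition. The second occurs if $\cF$ is polyhedral or $\cS$ is bounded. When $r=1$, at least one of the two cases occurs.
\item For all $\bx\in\cE$, we have $\dist(\bx,\cS)\lesssim\res(\bx)^\gamma(1+\|\bx\|)^{2-\gamma-\theta_\cF}$.
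\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} If $\by\in\cS$, then $\by-\ba$ lies in $\cL\cap\Span\cF$ and has residual at most $\|\ba\|$ in both recession problems. Corollary~\ref{cor:local} gives
\begin{equation}\label{eq:growth}
\dist(\by-\ba,\cS_\infty)\lesssim\min\big\{\|\by-\ba\|^{1-\theta},\ \|\by-\ba\|^{1-\theta_\cF}\big\}\qquad(\by\in\cS).
\end{equation}
Insert this in Lemma~\ref{lem:transfer}. With Theorem~\ref{thm:span} and $R/(1+\Delta)\ge1/2$, we obtain the upper bound in (ii). Using \eqref{eq:contract} instead, with $\epsilon=\res(\bx)$ and $R=\max\{1,\|\bx-\ba\|\}$, we obtain (iv).

If $\bx\in\cX(\epsilon,R)$, then $\bx-\ba$ has residual at most $\epsilon+\|\ba\|$ in the recession problem, and $\dist(\bx,\cS)\le\dist(\bx-\ba,\cS_\infty)$. The upper bound in (i) therefore follows from Corollary~\ref{cor:local}.

\emph{Lower bounds.} In view of \eqref{eq:trivial} and Theorem~\ref{thm:span}, it suffices to prove
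\begin{equation}\label{eq:reclower}
\omega(\epsilon,R)\gtrsim\min\{\epsilon,\epsilon^\theta\}\,R^{1-\theta}.
\end{equation}
Let $\bw$ be the point given by the last part of Corollary~\ref{cor:local} for the recession problem. Then $\bx=\ba+\bw$ lies in $\cX(\epsilon,R)$, and $\by=P_\cS\bx$ satisfies $\|\by-\ba\|\le R$. By \eqref{eq:growth},
\[
\|\bx-\by\|\ge\dist(\bw,\cS_\infty)-\dist(\by-\ba,\cS_\infty)\ge(c\,\epsilon^\theta-C)R^{1-\theta}
\]
with constants $c,C>0$. This proves \eqref{eq:reclower} for $\epsilon\ge\epsilon_0$, where $\epsilon_0\ge1$ is a large constant.

Next let $\epsilon\le\epsilon_0\le R$. Given $\bx\in\cX(\epsilon_0,R)$ and $\by=P_\cS\bx$, the point $\by+(\epsilon/\epsilon_0)(\bx-\by)$ lies in $\cX(\epsilon,R)$ and still projects to $\by$. Hence $\omega(\epsilon,R)\ge(\epsilon/\epsilon_0)\,\omega(\epsilon_0,R)$, which gives \eqref{eq:reclower}. For $R\le\epsilon_0$, it follows from $\omega\ge\epsilon$.

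\emph{Item (iii).} If $\gamma=1$, then $\Delta\asymp\epsilon$ by \eqref{eq:contract}, and the two sides of \eqref{eq:main} agree because $\theta\le\theta_\cF$. If $\theta_\cF=1$, then \eqref{eq:main} gives $\omega\asymp\Delta$ directly. The PPS condition implies $\gamma=1$ by \cite{BBL}, and polyhedrality of $\cF$ implies $\theta_\cF=1$ by \cite{Hof}. If $\cS$ is bounded, the residual of the recession problem is positive on the unit sphere, so $\theta=\theta_\cF=1$. Finally, let $r=1$. Either the first block of $\ba$ is interior to $\cK_1$, and the PPS condition holds, or $\cF$ is polyhedral by Proposition~\ref{prop:faces}.
\end{proof}

\section{Application: closed forms, global error bounds and optimality}\label{sec:app}
We assume $\cL\neq\cE$ throughout this section.

\subsection{One generalized power cone}
For $r=1$ there are at most three schedules, and \eqref{eq:Delta} can be solved by hand. Write $\cW=\sat(\cA^\perp)$ and $\cW_\infty=\sat(\cL^\perp)$, so that $\cW\subseteq\cS^\perp$ and $\cW\subseteq\cW_\infty\subseteq\cS_\infty^\perp$. Given a chart, define the following sums over $\by\in\cY$:
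\begin{equation}\label{eq:pq}
p=\sum_{\by\in\cW}\beta_{\by},\qquad q=\sum_{\by\notin\cS^\perp}\beta_{\by},\qquad
p_\infty=\sum_{\by\in\cW_\infty}\beta_{\by},\qquad q_\infty=\sum_{\by\notin\cS_\infty^\perp}\beta_{\by}.
\end{equation}

\begin{theorem}[The best error bound for one cone]\label{thm:single}
Let $\cK=\cP\times\R^\ell_+$ with $\cP=\cP^{\bm\alpha}_{m,n}$, and let $0<\epsilon\le1\le R$.
\begin{enumerate}[label=(\roman*)]
\item If $\cW=\cS^\perp$, then $\gamma=1$ and $\omega(\epsilon,R)\asymp\epsilon R^{1-\theta}$.
\item Otherwise $\cW\cap\cP^*$ is a nontrivial face of $\cP^*$. Use its chart in \eqref{eq:pq} and put $\xi=\epsilon^pR^{q_\infty}$. Then $\gamma=p/(p+q)$ and
\[
\omega(\epsilon,R)\asymp
\begin{cases}
\xi^{1/(p+q)}&\text{if }\xi\le1,\\
1&\text{if }\xi\ge1\text{ and }\cW_\infty=\cS_\infty^\perp,\\
\xi^{1/(p_\infty+q_\infty)}&\text{if }\xi\ge1\text{ and }\cW_\infty\ne\cS_\infty^\perp.
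\end{cases}
\]
\item If $\cW_\infty=\cS_\infty^\perp$, then $\theta=1$. Otherwise $\theta=p_\infty/(p_\infty+q_\infty)$, computed in the chart of the nontrivial face $\cW_\infty\cap\cP^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (i), $\Delta=\epsilon$, and Theorem~\ref{thm:main}(iii) applies.

Suppose that $\cW\ne\cS^\perp$. For $R=1$, a schedule has value $1$ unless $\cS^\perp$ is reached before the step $*$. Since $\gamma>0$, the list $(1,*)$ must be a schedule. Thus $\cW\cap\cP^*$ is nontrivial, and its chart satisfies $\cS^\perp\subseteq\sat(\cW+\cU)$. Some $\by\in\cY$ lies in $\cW$ and so vanishes on $\cS$. This makes $\cF$ polyhedral, whence $\omega\asymp\Delta$. By (C1), it also gives $\cU\subseteq\cS^\perp$. We have proved the first of the identities
\begin{equation}\label{eq:flags}
\sat(\cW+\cU)=\cS^\perp,\qquad\sat(\cW_\infty+\cU)=\cS_\infty^\perp .
\end{equation}
The second is clear if $\cW_\infty=\cS_\infty^\perp$, because $\cU\subseteq\cS^\perp\subseteq\cS_\infty^\perp$. Otherwise it is the first identity for the recession problem, whose chart is the same by Lemma~\ref{lem:chart}. It follows from \eqref{eq:flags} that $\cS^\perp\subseteq\cW_\infty$ if and only if $\cW_\infty=\cS_\infty^\perp$.

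The schedule $(1,*)$ has subspaces $\cW,\cS^\perp,\cS_\infty^\perp,\cE$. Its program minimizes $\lambda_1$ over the level vectors with $\lambda_1^{p+q}\ge\xi\lambda_2^{q-q_\infty}$ and $\lambda_2\ge1$. Since $q\ge q_\infty$, we may take $\lambda_2=\max\{1,\lambda_1\}$. The value is $\xi^{1/(p+q)}$ if $\xi\le1$ and $\xi^{1/(p+q_\infty)}$ if $\xi\ge1$; in either case it lies in $[\epsilon,R]$.

Schedules starting with $*$ have value at least $1$. If $\cW_\infty=\cS_\infty^\perp$, then $(*)$ has value $1$. If not, then $(*)$ has value $R$, while $(*,1)$ is a schedule with subspaces $\cW,\cW_\infty,\cS_\infty^\perp,\cE$. Its program minimizes $\lambda_2$ subject to $\lambda_2^{p_\infty+q_\infty}\ge\xi\lambda_1^{p_\infty-p}$ and $\lambda_1\ge1$. As $p_\infty\ge p$, its value is $\max\{1,\xi^{1/(p_\infty+q_\infty)}\}$. Taking the least of these values proves (ii).

Item (iii) is the formula for $\gamma$, applied to the recession problem.
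\end{proof}

\begin{remark}[Comparison with {\cite[Theorem~3.10]{LLLP}}]\label{rem:compare}
Let $\cK=\cP^{\bm\alpha}_{1,4}$ and
\[
\cA=\{\bx\mid\tilde x_1=0,\ \tilde x_2=\bar x,\ \tilde x_3=1+\bar x\},\qquad\text{so that}\qquad\cS=\{(0,0,0,1,t)\mid t\ge0\}.
\]
Both $\cA^\perp$ and $\cL^\perp$ meet $\cK^*$ in the face $\R_+\bm e_1$, so they are saturated. The only exposing direction is $\bm e_1$, and \cite{LLLP} gives the exponent $\alpha_1$. Here $p=p_\infty=\alpha_1$, $q=\alpha_3+\alpha_4$ and $q_\infty=\alpha_4$. Thus, for $\epsilon\le1\le R$,
\[
\omega(\epsilon,R)\asymp(\epsilon^{\alpha_1}R^{\alpha_4})^{1/(1-\alpha_2)}+(\epsilon^{\alpha_1}R^{\alpha_4})^{1/(\alpha_1+\alpha_4)} .
\]
For $\bm\alpha=(\delta,1-\delta-2\delta^2,\delta^2,\delta^2)$ with small $\delta>0$, the earlier exponent is $\delta$, whereas $\gamma=1/(1+2\delta)$. So the gain can be large even on bounded sets.
\end{remark}

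\subsection{Global error bounds}
We return to arbitrary products and put
\[
\Omega(\epsilon):=\sup\{\dist(\bx,\cS)\mid\bx\in\cE,\ \res(\bx)\le\epsilon\}.
\]
Recession cones are known to play a role in global Lipschitzian bounds; see \cite{BD,Zha}. The next theorem describes $\Omega$ for every instance. Fix $\bm d\in\ri\cS_\infty$, and let $\cT$ be the closure of $\cK+\R\bm d$, which is the tangent cone to $\cK$ at $\bm d$.

\begin{theorem}[Characterization of global error bounds]\label{thm:global}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\cL\cap\cT\not\subseteq\Span\cS_\infty$, then $\Omega(\epsilon)=\infty$ for all $\epsilon>0$.
\item If $\cL\cap\cT\subseteq\Span\cS_\infty$, then $\Omega(\epsilon)\asymp\epsilon+\epsilon^{\bar\gamma}$ for all $\epsilon>0$. The exponent $\bar\gamma\in[0,\gamma]$ is given by $\epsilon^{\bar\gamma}=\sup_{R\ge1}\Delta(\epsilon,R)$ for $0<\epsilon<1$. It is positive if and only if $\cA\cap\cT\subseteq\Span\cS$.
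\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cN=\Span\cS_\infty=\cS_\infty+\R\bm d$. The sets $\cL$, $\cA$, $\cT$ and $\Span\cS$ are invariant under translation by $\cN$. Moreover, if $\bw\in\cT$, then $\dist(\bw+t\bm d,\cK)\to0$ as $t\to\infty$, because this function of $t$ is nonincreasing with infimum $0$.

If $\theta=1$ and $\bw\in\cL\cap\cT$, Corollary~\ref{cor:local} gives $\dist(\bw,\cN)\le\dist(\bw+t\bm d,\cS_\infty)\to0$. Hence $\theta<1$ in case (i), and \eqref{eq:reclower} gives $\Omega=\infty$.

In case (ii), $\cL\cap\cT=\cN$. Compactness of the unit sphere of $\cN^\perp$ yields
\begin{equation}\label{eq:tangent}
\dist(\bw,\cN)\lesssim\dist(\bw,\cL)+\dist(\bw,\cT)\qquad(\bw\in\cE).
\end{equation}
Since $\cK\subseteq\cT$, Theorem~\ref{thm:span} for the recession problem shows that $\theta=1$, and so $\theta_\cF=1$. By Theorem~\ref{thm:main}, $\Omega(\epsilon)\asymp\epsilon$ for $\epsilon\ge1$, and $\Omega(\epsilon)\asymp\sup_R\Delta(\epsilon,R)$ for $\epsilon<1$. The supremum is at least $\epsilon^\gamma$, and it is bounded because $\Omega$ is nondecreasing. By \eqref{eq:homog}, it equals $\epsilon^{\bar\gamma}$ with $0\le\bar\gamma\le\gamma$.

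Suppose that $\bar\gamma>0$ and $\bx\in\cA\cap\cT$. Then $\res(\bx+t\bm d)\to0$, so $\dist(\bx,\Span\cS)\le\dist(\bx+t\bm d,\cS)\to0$.

Conversely, suppose that $\cA\cap\cT\subseteq\Span\cS$, and let $\res(\bx^k)\to0$. Applying \eqref{eq:tangent} to $\bx^k-\ba$ shows that $P_{\cN^\perp}\bx^k$ is bounded. Its cluster points lie in $\cA\cap\cT$, so $\dist(\bx^k,\Span\cS)\to0$. Hence $\sup_R\phi(\epsilon,R)\to0$ as $\epsilon\downarrow0$, and $\bar\gamma>0$ by Theorem~\ref{thm:span}.
\end{proof}

\subsection{Optimality of the two sides of the main estimate}
It remains to see whether the gap in \eqref{eq:main} is real when $\gamma<1$ and $\theta_\cF<1$. The construction below encodes a polytope containment problem; the hardness of problems of this kind goes back to Freund and Orlin \cite{FO}.

Take $\sigma,\tau\in(0,1)$, an integer $k\ge1$, and a graph with vertices $1,\dots,N$ and edge set $E$. Consider the following system in the variables $v,t,w_i,u_i^\pm$ and $h_{ij}$, where $1\le i\le N$ and $ij\in E$:
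\begin{equation}\label{eq:gadget}
\begin{gathered}
(v,0,t)\in\cP^{(\sigma,1-\sigma)}_{1,2},\qquad (u_i^\pm,\,2\pm w_i,\,t)\in\cP^{(\tau,1-\tau)}_{1,2},\\
|v|\le1,\qquad|w_i|\le1,\qquad|w_i-w_j|\le h_{ij},\qquad\sum_{ij\in E}h_{ij}\le2k-1+v .
\end{gathered}
\end{equation}
Listing the triples and the slacks of the linear inequalities defines an injective affine map of the variables. With $\cA$ as its range, \eqref{eq:gadget} is an instance of \eqref{feas}.

\begin{theorem}[Sharpness and hardness]\label{thm:hard}
The instance \eqref{eq:gadget} has $\gamma=\sigma$, $\theta=\theta_\cF=\tau$ and $\Delta\asymp\min\{1,\epsilon^\sigma R^{1-\sigma}\}$. For $0<\epsilon\le1\le R$, the function $\omega$ has the order of the right side of \eqref{eq:main} if the graph has a cut with at least $k$ edges, and the order of the left side otherwise. Consequently:
\begin{enumerate}[label=(\roman*)]
\item for no pair $(\gamma,\theta_\cF)\in(0,1)^2$ can the power $2-\gamma-\theta_\cF$ in Theorem~\ref{thm:main}(iv) be lowered;
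\item for rational systems of rotated second-order cone constraints and linear inequalities, it is NP-hard to decide whether the least $\rho$ with $\dist(\bx,\cS)\lesssim\res(\bx)^{1/2}(1+\|\bx\|)^\rho$ on $\cE$ is $1/2$ or $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
After moving a point by at most $\epsilon$, we may assume that it lies in $\cA$, and we may measure distances in the variables. Put $\delta=\min\{1,\epsilon^\sigma R^{1-\sigma}\}\ge\epsilon$.

The first constraint forces $v=0$. All other constraints hold strictly when $v=0$, $t=1$, $\bw=\bm0$, $\bm u=\bm0$ and the $h_{ij}$ are small and positive. Hence $\aff\cS$ is given by $v=0$, and $\cF$ differs from $\cK$ only in its first factor, which is a ray. On $\cX(\epsilon,R)$ we have $|v|\lesssim\delta$. The point with $v=\delta$, $t=R$ and all other variables zero has residual at most $\epsilon$. Contracting it towards $\ba$ by a constant factor shows that $\Delta\asymp\phi\asymp\delta$, so $\gamma=\sigma$.

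In the recession problem, a residual $\epsilon$ forces $v,\bw,\bm h=O(\epsilon)$, $t\ge-O(\epsilon)$ and $\bm u=O(\epsilon^\tau R^{1-\tau})$, and $\cS_\infty$ is the nonnegative $t$-axis. The bound on $\bm u$ is attained in both recession problems by $t=R$, $u_1^+=\epsilon^\tau R^{1-\tau}$ and all other variables zero. Hence $\theta=\theta_\cF=\tau$.

Let $f(\bw)=\sum_{ij\in E}|w_i-w_j|$. By convexity, its maximum on $[-1,1]^N$ is twice the size of a largest cut.

\emph{Suppose that every cut has fewer than $k$ edges.} Then $f\le2k-2$ on the cube. Given a point of $\cX(\epsilon,R)$, set $v$ to $0$, project $\bw$ onto the cube, and increase $t$ by a sufficiently large multiple of $\epsilon$. Since $2\pm w_i\ge1$, and $x\mapsto x^\tau$ is Lipschitz on $[1,\infty)$, the cone constraints can now be restored by changing each $u_i^\pm$ by $O(\epsilon R^{1-\tau})$. The linear system for $\bm h$ is solvable and is violated by $O(\delta)$. By Hoffman's theorem, a change of size $O(\delta)$ restores it. Thus $\omega\lesssim\delta+\epsilon R^{1-\tau}$.

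\emph{Suppose that some cut has at least $k$ edges.} Choose $\bw$ in the cube with $f(\bw)=2k-1+\delta$, and put
\[
v=\delta,\qquad t=R,\qquad h_{ij}=|w_i-w_j|,\qquad u_i^\pm=(2\pm w_i)^\tau R^{1-\tau}.
\]
This point has residual at most $\epsilon$ and norm $O(R)$. Let a feasible point, marked with hats, differ from it by at most $\eta R^{1-\tau}$ in every variable, where $\eta\le1/2$. Then $\hat u_i^\pm\ge(1-\eta)u_i^\pm$ and $\hat t\le(1+\eta)R$, so
\[
(2\pm\hat w_i)^\tau\ge(2\pm w_i)^\tau(1-\eta)(1+\eta)^{\tau-1}.
\]
Using both signs gives $\|\hat\bw-\bw\|\lesssim\eta$. Feasibility gives $f(\hat\bw)\le2k-1=f(\bw)-\delta$, and therefore $\eta\gtrsim\delta$. We obtain $\omega(\epsilon,CR)\gtrsim\delta R^{1-\tau}$ for a constant $C\ge1$. Rescaling $R$ proves $\omega(\epsilon,R)\gtrsim\delta R^{1-\tau}$ for $R\ge C$, and for $R\le C$ this follows from $\omega\gtrsim\Delta$.

In the second case, the choice $\epsilon^\sigma R^{1-\sigma}=1$ gives $\omega\asymp\epsilon^\sigma R^{2-\sigma-\tau}$, which proves (i). For $\sigma=\tau=1/2$, the estimates above and Theorem~\ref{thm:main}(i), (iv) show that the least $\rho$ is $1/2$ in the first case and $1$ in the second. Deciding whether a graph has a cut with at least $k$ edges is NP-complete \cite{GJS}, and \eqref{eq:gadget} has polynomial size. This proves (ii).
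\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGS} X.~Allamigeon, S.~Gaubert, and M.~Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. \emph{J. Symbolic Comput.}, 85, 2018.
\bibitem{BBL} H.~H. Bauschke, J.~M. Borwein, and W.~Li. Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. \emph{Math. Program.}, 86, 1999.
\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83, 1981.
\bibitem{BD} J.~V. Burke and S.~Deng. Weak sharp minima revisited, part II: application to linear regularity and error bounds. \emph{Math. Program.}, 104, 2005.
\bibitem{DH} S.~Deng and H.~Hu. Computable error bounds for semidefinite programming. \emph{J. Global Optim.}, 14, 1999.
\bibitem{FO} R.~M. Freund and J.~B. Orlin. On the complexity of four polyhedral set containment problems. \emph{Math. Program.}, 33, 1985.
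\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1, 1976.
\bibitem{GH} H.~Gimbert and F.~Horn. Solving simple stochastic games with few random vertices. \emph{Log. Methods Comput. Sci.}, 5, 2009. arXiv:0712.1765.
\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{LLLP} Y.~Lin, S.~B. Lindstrom, B.~F. Louren\c{c}o, and T.~K. Pong. Generalized power cones: optimal error bounds and automorphisms. \emph{SIAM J. Optim.}, 34, 2024. arXiv:2211.16142.
\bibitem{LLP1} S.~B. Lindstrom, B.~F. Louren\c{c}o, and T.~K. Pong. Error bounds, facial residual functions and applications to the exponential cone. \emph{Math. Program.}, 200, 2023.
\bibitem{LLP2} S.~B. Lindstrom, B.~F. Louren\c{c}o, and T.~K. Pong. Optimal error bounds in the absence of constraint qualifications with applications to $p$-cones and beyond. \emph{Math. Oper. Res.}, doi:10.1287/moor.2022.0135. arXiv:2109.11729.
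\bibitem{Lou} B.~F. Louren\c{c}o. Amenable cones: error bounds without constraint qualifications. \emph{Math. Program.}, 186, 2021.
\bibitem{LS} Z.-Q. Luo and J.~F. Sturm. Error analysis. In \emph{Handbook of Semidefinite Programming}. Kluwer, 2000.
\bibitem{NLL} M.~Nishijima, G.~Li, and B.~F. Louren\c{c}o. Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013, 2026.
\bibitem{Rob} S.~M. Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control}, 13, 1975.
\bibitem{Stu} J.~F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10, 2000.
\bibitem{WP} T.~Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. \emph{Optimization}, 31, 1994.
\bibitem{YLP} M.~Yi, G.~Li, and T.~K. Pong. Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997, 2026.
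\bibitem{Zha} S.~Zhang. Global error bounds for convex conic problems. \emph{SIAM J. Optim.}, 10, 2000.
\end{thebibliography}
\end{document}
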